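# From Allele Counts to the Genotype Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Tal, Tran and Portegies proved that the image of all genotypes in the log-probability plane of two populations converges almost surely, in Hausdorff distance, to a convex set. We derive this theorem from one algebraic identity and the strong law of large numbers for coin tossing. The finite set and its limit are both images of the same cube, and it suffices to subtract the two parametrizations. No convex geometry is needed. The proof gives an explicit bound for every number of loci, from which we obtain the sharp almost sure rate. We also treat arbitrary allele frequency distributions, under a necessary and sufficient moment condition.

**Keywords:** typical genotypes, mutual typicality, log-probability plane, Hausdorff distance, law of large numbers

## 1 Introduction

> Our life is frittered away by detail.
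> – H. D. Thoreau

A genotype is typical for a population when its empirical entropy is close to the entropy rate of that population. Whether one genotype can be typical for two populations therefore depends on which *pairs* of empirical entropies are attainable. [Tal et al., 2016] answer this question for long genotypes in their Theorem C.3.1, which says that the attainable pairs asymptotically fill out an explicit convex polygon. Their test for mutual typicality rests on this result.

In this paper we give a short proof of that theorem, with the same hypotheses and conclusion. The complete argument is in Appendix A.1, and it needs only the definitions in the next two subsections. The rest of the appendices establishes the claims that accompany the original theorem, on porosity, rate of convergence and continuous frequency distributions.

### 1.1 Populations and types of loci

Let $P$ and $Q$ be haploid populations with independent biallelic loci, where allele 1 at locus $i$ has frequency $p_i$ in $P$ and $q_i$ in $Q$. A genotype $x\in\{0,1\}^n$ has probabilities

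$$p(x)=\prod_{i=1}^n p_i^{x_i}(1-p_i)^{1-x_i},\qquad q(x)=\prod_{i=1}^n q_i^{x_i}(1-q_i)^{1-x_i}.$$

The pairs $(p_i,q_i)$ are i.i.d., and the two entries of a pair may be dependent. Except in Appendix B, we assume as in the original theorem that the pairs take finitely many values. We list these with a single index as $(a_j,b_j)\in(0,1)^2$, $j=1,\dots,m$, and call $j$ the *type* of the locus. Let $f_j\ge 0$ be the probability of type $j$, and let $N_j=N_j(n)$ be the number of loci of that type among the first $n$.

### 1.2 The domain and its limit

We write $\log$ for $\log_2$ and $|\cdot|$ for the Euclidean norm. The *genotype domain* is the finite set

$$S_n=\Big\{\Big(-\tfrac1n\log p(x),\,-\tfrac1n\log q(x)\Big): x\in\{0,1\}^n\Big\}.$$

Each of its points is an average over the loci. A locus of type $j$ contributes

$$u_j=(-\log a_j,\,-\log b_j)\qquad\text{or}\qquad v_j=(-\log(1-a_j),\,-\log(1-b_j)),$$

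according as it carries allele 1 or allele 0. Put $w_j=u_j-v_j$ and $M=\max_j(|v_j|+|w_j|)$. The proposed limit is the Minkowski combination of the segments $[v_j,u_j]$ with weights $f_j$, that is,

$$A=\Big\{\sum_{j=1}^m f_j(v_j+r_jw_j): r\in[0,1]^m\Big\}.\tag{1}$$

As an affine image of a cube, $A$ is compact and convex. The Hausdorff distance $d_H$ between two nonempty compact sets is the least $\varepsilon$ such that every point of either set is within $\varepsilon$ of the other set.

## 2 A counting perspective on the domain

The parameter $r$ in Eq. (1) can also be read as a recipe for a genotype: put allele 1 at a fraction $r_j$ of the loci of type $j$, rounded down to a whole number of loci. The position of a genotype in the plane depends only on these counts, so the recipes produce *all* of $S_n$. Comparing the two points that belong to the same $r$ therefore controls both directions of the Hausdorff distance at once. The result (Appendix A.1) is

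$$d_H(S_n,A)\le M\sum_{j=1}^m\Big|\frac{N_j}{n}-f_j\Big|+\frac{Mm}{n}.\tag{2}$$

The first term measures the sampling error in the types, and the second is the cost of rounding. Besides almost sure convergence, Eq. (2) has three consequences.

(a) Every point in the convex hull of $S_n$ is within $Mm/n$ of $S_n$ (Corollary A.2.1).

(b) The distance $d_H(S_n,A)$ is $O(1/\sqrt n)$ in expectation and $O(\sqrt{\ln\ln n/n})$ almost surely, and the latter order cannot be improved in general (Corollary A.2.2). This sharpens the rate $o((\log n)/\sqrt n)$ indicated in [Tal et al., 2016].

(c) Convergence extends to every frequency distribution with integrable log-probabilities, including all Beta models without a cut-off (Theorem B.1.1). A continuous version is mentioned in [Tal et al., 2016], without precise conditions or proof.

## 3 Discussion

The closest earlier argument is that of [Tal et al., 2016, Appendix C.3]. It introduces an intermediate polygon $A_n$ and shows that $A_n\to A$, using Sanov's theorem and the continuity of Minkowski sums. It then commutes convex hulls with Minkowski sums to describe $A_n$ by $2^m$ points, expands an arbitrary point of $A_n$ as a convex combination of these, and regroups and rounds the coefficients. We take two ideas from that proof: describing a genotype by its allele counts per type, and rounding those counts. Our contribution is to use rounding as a parametrization of the whole of $S_n$ by the cube that defines $A$. The intermediate polygon, the facts about Minkowski sums and convex hulls, and the separate treatment of the two inclusions then drop out.

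The theorem also belongs to an older theory. Since $S_n$ is a Minkowski average of i.i.d. two-point sets, its convergence is a special case of the strong law for random compact sets of [Artstein and Vitale, 1975]. This includes the convergence in Appendix B. The classical proof treats convex sets first, through support functions and a strong law in a function space, and then removes convexity by the Shapley–Folkman–Starr theorem ([Starr, 1969]). [Artstein and Hansen, 1985] give a convexification lemma valid in Banach spaces, and [Terán and Molchanov, 2006] develop convexification axiomatically in metric spaces. Finitely valued random sets were studied by [Cressie, 1979], and approximation by finitely valued variables, as in Appendix B, is a standard device. None of these theorems is used below.

The general theory does give more when there are many types. The Shapley–Folkman–Starr theorem bounds the porosity without our factor $m$, and the central limit theorem of [Weil, 1982] gives the $1/\sqrt n$ scale for continuous distributions under a second moment condition. Neither refinement is part of the theorem considered here.

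## 4 Conclusion

The genotype domain approaches its convex limit because the frequencies of the types converge and any fraction of the loci of one type can be realized to within one locus. Eq. (2) records these two facts. Since it is deterministic, it also covers dependent or non-random sequences of types, provided that $N_j/n\to f_j$ for each $j$.

## A Appendix A

### A.1 Convergence of the domain

In this section we prove Theorem C.3.1 of [Tal et al., 2016], together with the explicit bound.

**Theorem A.1.1.** *Eq. (2) holds for every $n\geq1$ and every sequence of types. With probability 1, $d_H(S_n,A)\to0$ as $n\to\infty$.*

*Proof.* For $r\in[0,1]^m$ put

$$\Phi(r)=\sum_{j} f_j(v_j+r_jw_j),\qquad \Phi_n(r)=\frac1n\sum_{j}\big(N_jv_j+\lfloor r_jN_j\rfloor w_j\big).$$

The image of $\Phi$ is $A$ by definition. The image of $\Phi_n$ is $S_n$, because a genotype with $k_j$ ones at the loci of type $j$ lies at $\frac1n\sum_j(N_jv_j+k_jw_j)$, and $\lfloor r_jN_j\rfloor$ runs through exactly the possible counts $k_j=0,\dots,N_j$. Subtracting,

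$$\Phi_n(r)-\Phi(r)=\sum_j\Big(\frac{N_j}{n}-f_j\Big)(v_j+r_jw_j)-\frac1n\sum_j\big(r_jN_j-\lfloor r_jN_j\rfloor\big)w_j.$$

For every $r$, the norm of this vector is at most the right-hand side of Eq. (2). Every point of either set comes from some $r$, so Eq. (2) follows. By the strong law of large numbers, with probability 1 we have $N_j/n\to f_j$ for all $j$, and then the bound tends to zero. □

### A.2 Porosity and rate of convergence

**Corollary A.2.1.** *Let $A_n$ be the set in Eq. (1) with $N_j/n$ in place of $f_j$. Then $A_n$ is the convex hull of $S_n$, and $d_H(S_n,A_n)\le Mm/n$.*

*Proof.* Eq. (2) is deterministic, so we may apply it with $f_j=N_j/n$, which gives the bound. With these weights, $S_n$ is the image under the affine map $\Phi$ of the set of $r\in[0,1]^m$ for which all $r_jN_j$ are integers. This set contains the corners of the cube. Hence the convex hull of $S_n$ is $\Phi([0,1]^m)=A_n$. □

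For the rate we use the law of the iterated logarithm ([Hartman and Wintner, 1941]). It states that if $Y_1,Y_2,\dots$ are i.i.d. real random variables with finite variance $\sigma^2$, then almost surely

$$\limsup_{n\to\infty}\frac1{\rho_n}\Big|\frac1n\sum_{i=1}^nY_i-\mathbb EY_1\Big|=\sigma,\qquad\text{where }\rho_n=\sqrt{\frac{2\ln\ln n}{n}}.\tag{A.2.1}$$

**Corollary A.2.2.** *We have $\mathbb E\,d_H(S_n,A)\le M\big(\sqrt{m/n}+m/n\big)$, and almost surely*

$$\sigma\le\limsup_{n\to\infty}\frac{d_H(S_n,A)}{\rho_n}\le M\sqrt m,$$

*where $\sigma^2$ is the variance of $\log\min(p_1,1-p_1)$. In particular, the order $\rho_n$ is exact whenever the minor allele frequency in $P$ is not almost surely constant.*

*Proof.* The indicator of type $j$ has variance at most $f_j$, and $\sum_j\sqrt{f_j}\le\sqrt m$. The bound on the expectation follows from Eq. (2) and $\mathbb E|N_j/n-f_j|\le\sqrt{f_j/n}$. The almost sure upper bound follows from Eq. (2) by applying Eq. (A.2.1) to these indicators.

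For the lower bound, let $Y_i=-\log\min(p_i,1-p_i)$. The largest first coordinate in $S_n$ is $\frac1n\sum_{i\le n}Y_i$, and the largest in $A$ is $\mathbb EY_1$. These two numbers differ by at most $d_H(S_n,A)$, so Eq. (A.2.1) gives the claim. □

## B Appendix B

### B.1 Arbitrary frequency distributions

In this section the pairs $(p_i,q_i)$ are i.i.d. copies of an arbitrary random pair $(a,b)\in(0,1)^2$. Put

$$u=(-\log a,\,-\log b),\qquad v=(-\log(1-a),\,-\log(1-b)).$$

All four coordinates are positive, so $u$ and $v$ are both integrable exactly when

$$\mathbb E\big[-\log\big(a(1-a)b(1-b)\big)\big]<\infty.\tag{B.1.1}$$

This holds whenever $a$ and $b$ have Beta distributions. Under this condition, let $A$ be the closure of the set of points

$$\mathbb E\big[r(a,b)\,u+(1-r(a,b))\,v\big],\qquad r:(0,1)^2\to[0,1]\text{ Borel measurable}.$$

The set $A$ is compact and convex, and it agrees with Eq. (1) when there are finitely many types.

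**Theorem B.1.1.** *If Eq. (B.1.1) holds, then $d_H(S_n,A)\to0$ almost surely. If it fails, then almost surely $S_n$ does not converge to any compact set.*

*Proof.* Assume Eq. (B.1.1). For an integer $t\ge1$, round every allele frequency towards $1/2$ to the nearest multiple of $2^{-t}$ in that direction. This gives a model with finitely many types in $(0,1)^2$, whose objects we mark with a prime. Let

$$e_t=|u-u'|+|v-v'|.$$

We have $a'\ge a/2$ and $1-a'\ge(1-a)/2$, and likewise for $b$. Thus each coordinate of $u'$ and $v'$ is positive and exceeds the corresponding coordinate of $u$ or $v$ by at most 1. Since $e_t\to0$ pointwise, dominated convergence gives $\mathbb Ee_t\to0$.

Using the same genotype in both models shows that $d_H(S_n,S_n')$ is at most the average of $e_t$ over the first $n$ loci. This average tends to $\mathbb Ee_t$ almost surely.

Using the same function $r$ in both models shows that $d_H(A,A')\le\mathbb Ee_t$. Indeed, $\mathbb E[ru+(1-r)v]$ is within $\mathbb Ee_t$ of $\mathbb E[ru'+(1-r)v']$. The latter is the point of $A'$ with parameters $r_j=\mathbb E[r\mid\text{type }j]$, where types of probability zero are omitted. Every point of $A'$ arises in this way, from a function $r$ that is constant on each type.

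Theorem A.1.1 gives $d_H(S_n',A')\to0$ almost surely. By the triangle inequality, almost surely

$$\limsup_{n\to\infty}d_H(S_n,A)\le2\,\mathbb Ee_t\qquad\text{for all }t.$$

Letting $t\to\infty$ proves convergence.

Now suppose that Eq. (B.1.1) fails. The all-zero and all-one genotypes give two points of $S_n$ whose four coordinates add up to

$$-\frac1n\sum_{i=1}^n\log\big(p_i(1-p_i)q_i(1-q_i)\big).$$

This tends to infinity almost surely, by the strong law for nonnegative variables with infinite mean. The sets $S_n$ are then not uniformly bounded, so they cannot converge to a compact set. □
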